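# ONE SAMPLE PER MOVEME: ALMOST-EVERYWHERE UNIQUE DECOMPOSITION OF SAMPLED MOTION INTO INDEPENDENT ANALYTIC PRIMITIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Movemes are dynamical systems whose trajectories are joined to describe a motion. We ask how often a motion must be sampled for its decomposition to be unique when switches occur at arbitrary real times. We consider finite alphabets of analytic systems that can be recognized in isolation and satisfy two pairwise nondegeneracy conditions, and motions whose first and last movemes are held for a fixed number of samples. We prove that one sample per moveme suffices, whatever the state dimension: almost every motion with at most one switch per sampling interval is the unique shortest explanation of its samples. For a scalar sensor no higher long-run switching rate is possible. The hypotheses hold for all linear differential equations of a given order, at least two, whose frequencies lie below the Nyquist frequency. The decomposition is stable under sufficiently small noise. Within a parameterized class satisfying the hypotheses, the alphabet and its size are also determined by almost every unsegmented corpus in which each letter occurs often enough.

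**Keywords:** movemes, switched systems, identification, sampling, segmentation

## 1. INTRODUCTION

A machine that is to read human motion sees only samples of it. (Del Vecchio et al., 2002) proposed to describe a motion as a word in an alphabet of dynamical systems, called movemes after (Bregler and Malik, 1997), and asked whether the word can be recovered from the trajectory. Their analysis treats one switch between second order linear systems observed in continuous time, and (Del Vecchio et al., 2003) allows several switches. Two questions remain. How short may the movemes be once the trajectory is sampled? Can the alphabet itself be found from motions that nobody has segmented?

The usual answer is that each moveme should last long enough to be recognized on its own. The rank tests of (Vidal et al., 2002) and (Elhamifar et al., 2009) use a minimum separation between switches that grows with the observability index. Results without such a separation (Babaali and Egerstedt, 2004; Bako et al., 2009) are set in discrete time, where a record admits only finitely many switching signals. Continuous-time results such as (Vidal et al., 2003) use the whole output. Real switching times are recovered from samples in (Vetterli et al., 2002) and (Berent et al., 2010), for particular signal classes passed through suitable filters. For polynomial splines, the closest results are those of (Schoenberg and Whitney, 1953) and (Karlin, 1973).

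We show that a single point sample per moveme is enough, although one sample can neither classify a moveme nor estimate its dynamics. All our results concern motions whose first and last movemes are held for a fixed number of samples.

- For every analytic alphabet that is dynamically independent (Definition 2), almost every motion with at most one switch per sampling interval is the unique shortest explanation of its samples (Theorem 9). It remains recoverable under small noise (Theorem 10).
- If the letters are unknown members of a dynamically independent class, almost every sufficiently varied corpus of such motions determines them and their number (Theorem 11).
- With a scalar sensor this rate is optimal (Lemma 12). For scalar linear letters of order $d$ with coprime characteristic polynomials, and all but countably many sampling periods below the Nyquist limit, we find the exact condition for uniqueness within every larger alphabet of the class: any $m$ consecutive sampling intervals must contain at most $m+d-2$ switches (Theorem 14).

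Counting parameters can give only local uniqueness. To exclude distant explanations we use the fact that two generic explanations of the same data share a tangent space, as in (Chiantini and Ciliberto, 2002) and (Connelly, 2005). A normal to that space turns both explanations into Pontryagin extremals, with the switching-time sensitivities of (Egerstedt et al., 2006), and we embed these in families as in (Agrachev et al., 2002). The new step is that within such a family a sampling instant can be moved. Agreement at one sample then becomes agreement on an interval.

## 2. SAMPLED MOVEMES AND DYNAMICAL INDEPENDENCE

A *letter* $a$ is a complete real analytic vector field $f_a$ on $\mathbb R^n$, with flow $\phi_a^t$. An *alphabet* is a finite set of letters. The state is observed through an analytic map $H:\mathbb R^n\to\mathbb R^p$ at the instants $t_i=ih$. The intervals $(t_{i-1},t_i)$ are called *cells*. An integer $L\ge1$ is fixed, and "almost every" refers to Lebesgue measure.

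**Definition 1.** A *motion* on $N$ cells consists of a word $a_0\cdots a_k$ with $a_{j-1}\ne a_j$, switching times $0\le s_1<\dots<s_k\le t_N$, and a state $x$. Its trajectory is the continuous curve on $[t_{-L},t_{N+L}]$ with $x(0)=x$ that follows $f_{a_0}$ until $s_1$, then $f_{a_1}$ until $s_2$, and so on. Its *record* is
$$y_i=H(x(t_i)),\qquad -L\le i\le N+L .$$
The motion is *decodable* over an alphabet if no other motion over that alphabet with at most $k$ switches has the same record.

Thus the first and last letters of every motion are held for at least $L$ periods.

A *type* $\tau$ specifies $N$, the word, and the cell containing each switch. The parameters $\xi=(x,s)$ of the motions of type $\tau$ form an open convex set $U_\tau\subset\mathbb R^{n+k}$. A switch at a sampling instant may be assigned to an adjacent cell, so every motion lies in some $\overline U_\tau$. On that set each $x(t_i)$ is a fixed composition of flows, analytic on all of $\mathbb R^{n+k}$. A type is *sparse* if it has at most one switch per cell. This is the case whenever every moveme lasts at least $h$.

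Write $Y_a(x)=(H(\phi_a^{ih}x))_{i=0}^L$ and $[f,g]=Df\,g-Dg\,f$. The next definition adapts the notion of (Del Vecchio et al., 2002) to sampled data.

**Definition 2.** A set of letters is *dynamically independent* if every pair $a,b$ in it satisfies the following.

- **(I1)** For almost every $x$, the equality $Y_a(x)=Y_b(x')$ implies $b=a$ and $x'=x$.
- **(I2)** If $a\neq b$, then $f_a-f_b$ and $[f_a,f_b]$ are linearly independent at some point.
- **(I3)** If $a\ne b$, then for almost every $x$ we have $\phi_a^rx\ne\phi_b^rx$ whenever $0<|r|<h$.

Condition (I1) says that an isolated, long moveme can be recognized. By the constant rank theorem and analyticity, it implies that $DY_a$ has rank $n$ almost everywhere. Condition (I3) excludes aliasing and serves only to locate a switch within its cell.

The main example is the class $\Omega_h$ of letters
$$y^{(d)}=\Theta_0y+\dots+\Theta_{d-1}y^{(d-1)}+\beta,\qquad y\in\mathbb R^p,\quad d\ge2, \tag{1}$$
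whose characteristic roots satisfy $|\operatorname{Im}\lambda|<\pi/h$. Here $x=(y,\dots,y^{(d-1)})$, $n=pd$ and $H(x)=y$. The case $p=1$, $d=2$ is the model of (Del Vecchio et al., 2002). The cases $p=2,3$ cover coupled motion in the plane and in space.

**Lemma 3.** The whole class $\Omega_h$ is dynamically independent, with $L=2n+1$.

*Proof.* Each component of the difference of two outputs is an exponential polynomial of order at most $2n+2$, and its exponents give distinct numbers $e^{\lambda h}$. If it vanishes at $2n+2$ consecutive samples, it vanishes identically. Then $x=x'$ and $f_a(x)=f_b(x)$, which for $a\ne b$ confines $x$ to a proper affine subspace. This gives (I1).

Only the last block of $f_a-f_b$ is nonzero, and the negative of that block is the next to last block of $[f_a,f_b]$. This gives (I2).

For (I3), let $A,B$ be the matrices of $a,b$ acting on $(x,1)$, and put $K(r)=e^{-Br}e^{Ar}-I$. The exponential is injective on matrices with spectrum in $|\operatorname{Im}\lambda|<\pi$, so $K(r)\ne0$ for $0<|r|<h$. The union of the kernels of these $K(r)$ is a cone, so it suffices to show that it is null in $\mathbb R^{n+1}$.

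If $K(r)$ has rank at least two for some $r$, it does so outside a discrete set, and the claim follows. Otherwise $K=u\ell$ on some interval, with an analytic column $u$ and row $\ell$. Then $A-B=\lim_{r\to0}K(r)/r$ has rank one, and so does
$$\dot u\ell+u\dot\ell=\dot K=e^{-Br}(A-B)e^{Ar}.$$
Hence $u$ or $\ell$ has constant direction. If $u$ did, the ranges of $\dot K(0)=A-B$ and $\ddot K(0)=(A-B)^2+AB-BA$ would lie in one line, contrary to (I2). So $\ell$ does, and all the kernels equal one hyperplane. □

For nonlinear letters, (I1) is a property of the kind studied by (Takens, 1981) and (Aeyels, 1981). The argument of (Sauer et al., 1991) shows that it is typical.

**Lemma 4.** Suppose that the maps $\phi_a^h$ of an alphabet are distinct and that $\phi_a^{ih}\ne\mathrm{id}$ for $1\le i\le2n$. Then (I1) holds with $L=2n$ for almost every scalar polynomial $H$ of degree at most $4n+1$.

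*Proof.* For almost every $x$, the points $x_i=\phi_a^{ih}x$, $0\le i\le 2n$, are distinct, and $\phi_b^hx\ne x_1$ for $b\ne a$. Fix such an $x$ and put $x_i'=\phi_b^{ih}x'$. The values of $H$ at $4n+2$ distinct points can be prescribed freely.

If $x_i'\neq x_i$ for all $i$, the equations $H(x_i)=H(x_i')$ have rank at least $n+1$ in $H$, since they form a loopless graph covering at least $2n+1$ points. As $x'$ has only $n$ parameters, the sensors concerned form a null set. Only finitely many other pairs $(b,x')\ne(a,x)$ remain, and each imposes a nontrivial equation on $H$. Fubini's theorem concludes. □

## 3. SEGMENTATION PROBLEM

For a type $\tau$ define
$$F_\tau(x,s)=\big(x,\ y_1,\dots,y_{N-1},\ x(t_N)\big).$$
Take row vectors $\psi\in\mathbb R^n$ and $\nu_1,\dots,\nu_{N-1}\in\mathbb R^p$. Let the row vector $q(t)$ start from $q(0)=\psi$ and solve $\dot q=-q\,Df_a(x(t))$, where $a$ is the active letter. It is continuous at the switches, and at the interior sampling instants it jumps by
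$$q(t_i^+)-q(t_i^-)=\nu_i\,DH(x(t_i)).$$
Define the switching functions
$$w_j=q(s_j)\,(f_{a_{j-1}}-f_{a_j})(x(s_j)).$$
The function $w_j$ does not depend on $s_{j+1},\dots,s_k$, and differentiation gives
$$v_j:=\frac{\partial w_j}{\partial s_j}=q(s_j)\,[f_{a_{j-1}},f_{a_j}](x(s_j)).$$
Thus $\partial w/\partial s$ is triangular with diagonal $(v_j)$.

Under a variation of $(x,s)$, the variation $\delta x(t)$ solves the linearized equation and jumps by $(f_{a_{j-1}}-f_{a_j})\delta s_j$ at $s_j$. The product $q\,\delta x$ is constant between jumps. Over cell $i$ this gives
$$q(t_i^-)\,dx(t_i)-q(t_{i-1}^+)\,dx(t_{i-1})=\sum_{j\text{ in cell }i}w_j\,ds_j, \tag{2}$$
and over all cells it gives
$$q(t_N)\,dx(t_N)-\psi\,dx-\sum_{i=1}^{N-1}\nu_i\,dy_i=\sum_{j=1}^kw_j\,ds_j. \tag{3}$$
For fixed $(x,s)$, each $w_j$ and $v_j$ is a linear form in $(\psi,\nu)$.

**Definition 5.** A type is *regular* if, for each $j$, the forms $w_1,\dots,w_k,v_j$ are linearly independent at some point of $U_\tau$.

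By analyticity, all these independence conditions then hold on an open set $U_\tau^\circ$ of full measure. At each of its points, (3) shows that $dF_\tau$ is injective. At each of its points there is also a choice of $(\psi,\nu)$ with $w=0$ and every $v_j\ne0$, because a real vector space is not a finite union of proper subspaces.

### 3.1 Nominal case

**Lemma 6.** Under (I1) and (I2), every sparse type is regular.

*Proof.* Fix a switch $j$, in cell $i$, and use $(q(s_j),\nu)$ as linear coordinates in place of $(\psi,\nu)$. The forms $w_j,v_j$ involve only $q(s_j)$. By (I2) they are independent for almost every $\xi$.

Consider a later switch $l$, from $a$ to $b$, in cell $m>i$. The form $w_l$ involves only $q(s_j)$ and $\nu_i,\dots,\nu_{m-1}$. The coefficient of $\nu_{m-1}$ is
$$D(H\circ\phi_a^{-r})(z)\,(f_a-f_b)(z),\qquad z=x(s_l),\quad r=s_l-t_{m-1}.$$
If this vanished for all $z$ and all $r\in(0,h)$, it would vanish for all real $r$. Then $DY_a\,(f_a-f_b)\equiv0$, which forces $f_a=f_b$. So the coefficient is nonzero almost everywhere.

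In the same way, an earlier switch in cell $m<i$ gives a form involving only $q(s_j)$ and $\nu_m,\dots,\nu_{i-1}$. Its coefficient of $\nu_m$ is $-D(H\circ\phi_b^{r})(z)(f_a-f_b)(z)$ with $r=t_m-s_l$, again nonzero almost everywhere.

Moving away from switch $j$ in either direction, each new form involves a new variable. The forms are therefore independent. □

**Lemma 7.** Let $Z\subset\mathbb R^{m}\times\mathbb R^{m'}$ be semianalytic. If its projection to $\mathbb R^m$ is not null, then $Z$ contains the graph of an analytic map defined on a nonempty open set.

*Proof.* $Z$ is a countable union of analytic manifolds (Bierstone and Milman, 1988). By Sard's theorem, the projection is a submersion at some point of one of them. It has a local analytic section there. □

The next theorem is the core of the paper. It turns a rank condition on the true motion into a statement about every competing motion, near or far.

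**Theorem 8.** Let the alphabet satisfy (I1) and let $\tau$ be regular. For almost every motion of type $\tau$, any motion with the same record and at most as many switches

1. has no switch at a sampling instant,
2. has the same state and the same active letter at every sampling instant, and
3. has the same number of switches in every cell.

*Proof.* Primes refer to the competing motion.

*Step 1: a family of competitors.* Apply (I1) to the initial and final holds. For almost every $\xi$, every competitor has the same first letter, last letter, $x(0)$ and $x(t_N)$. There are finitely many types $\tau'$ with $k'\le k$.

If the theorem fails, Lemma 7 therefore gives a type $\tau'$, a nonempty open set $V\subset U_\tau^\circ$ and an analytic map $\Psi:V\to\overline U_{\tau'}$ such that
$$F_\tau=F_{\tau'}\circ\Psi$$
and the conclusion fails for every pair $(\xi,\Psi(\xi))$.

Since $F_\tau$ is an immersion, so is $\Psi$. Hence $k'=k$. After shrinking $V$, the map $\Psi$ is a diffeomorphism onto an open subset of $U_{\tau'}$, on which $F_{\tau'}$ is an immersion. This proves the first assertion. Write $\Psi(x,s)=(x,\chi(x,s))$.

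*Step 2: two families of extremals.* Write (3) for both motions with the same $(\psi,\nu)$ and subtract. On $V$ we obtain
$$\big(q(t_N)-q'(t_N)\big)\,dx(t_N)=\sum_jw_j\,ds_j-\sum_lw_l'\,ds_l'.$$
Both $(x(t_N),s)$ and $(x(t_N),s')$ are local coordinates on $V$. Restricting to $dx(t_N)=0$ gives
$$w=J\,w', \tag{4}$$
where $J(x,s)$ is an invertible matrix and $w'$ is evaluated at $s'=\chi(x,s)$.

Take any $\xi^*=(x^*,s^*)\in V$. Choose $(\psi^*,\nu^*)$ with $w=0$ and all $v_j\ne0$. By (4), $w'=0$ as well, and at this point
$$\frac{\partial w}{\partial s}=J\,\frac{\partial w'}{\partial s'}\,\frac{\partial\chi}{\partial s}.$$
The left side is invertible. So the triangular matrix $\partial w'/\partial s'$ is invertible, and every $v_l'$ is nonzero.

Keep $\nu=\nu^*$ fixed and let $z=(x,\psi)$ vary near $(x^*,\psi^*)$. The equations $w=0$ and $w'=0$ have locally unique analytic solutions $s(z)$ and $s'(z)$. By (4), $s'(z)=\chi(x,s(z))$. The two resulting motions therefore have the same samples for every $z$.

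*Step 3: moving a sampling instant.* Put $z_i=(x(t_i),q(t_i^+))$, regarded as a function of $z=z_0$. We show by induction on $i\le N-1$ that

- $z_i=z_i'$,
- $z\mapsto z_i$ is a local diffeomorphism, and
- the active letters at $t_i$ agree.

This holds for $i=0$. Assume it for $i-1$, call the common letter $a$, and use $\zeta=z_{i-1}$ as the free variable.

The equations $w_j=0$ for the switches in cell $i$ involve only $\zeta$ and the switching times in that cell. They determine these times locally, since $v_j\ne0$. The same is true for the competitor. By (2), the map $\zeta\mapsto(x(t_i),q(t_i^-))$ preserves the one-form $q\,dx$. It is therefore symplectic, hence a local diffeomorphism. In particular $\zeta\mapsto x(t_i)$ is a submersion.

Let $b$ and $b'$ be the active letters of the two motions at $t_i$. Let $\zeta^\varepsilon$ be obtained by advancing $\zeta$ for a small time $\varepsilon$ along the state and adjoint equations of $a$.

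These equations are autonomous. So the path $t\mapsto(x,q)(t+\varepsilon)$, continued at the ends of the cell without jumps, starts from $\zeta^\varepsilon$ and has vanishing switching functions at the times $s_j-\varepsilon$. By local uniqueness, these are the switching times belonging to $\zeta^\varepsilon$.

Replacing $\zeta$ by $\zeta^\varepsilon$ thus replaces $x(t_i)$ by $\phi_b^\varepsilon x(t_i)$. Likewise it replaces $x'(t_i)$ by $\phi_{b'}^\varepsilon x'(t_i)$. This also holds for a motion with no switch in the cell. The two samples at $t_i$ remain equal, so
$$H\big(\phi_b^\varepsilon x(t_i)\big)=H\big(\phi_{b'}^\varepsilon x'(t_i)\big) \tag{5}$$
for all small $\varepsilon$. By analyticity, (5) holds for all real $\varepsilon$. Hence $Y_b(x(t_i))=Y_{b'}(x'(t_i))$.

Since $\zeta\mapsto x(t_i)$ is a submersion, (I1) applies for almost every $\zeta$. It gives $b=b'$ and $x(t_i)=x'(t_i)$, and continuity extends the equality to every $\zeta$.

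Subtracting the two versions of (2) now gives $(q(t_i^-)-q'(t_i^-))\,dx(t_i)=0$. As $dx(t_i)$ has rank $n$, the covectors agree. Both then undergo the same jump, which is a diffeomorphism of $(x,q)$. This completes the induction.

*Step 4: counting switches.* The point $\xi^*$ was arbitrary, and Step 1 covers the holds. So the second assertion holds throughout $V$.

Let $k_i$ and $k_i'$ count the switches in cell $i$. The map $\xi\mapsto(x(t_{i-1}),x(t_i))$ has rank $n+k_i$, because a variation of the times in cell $i$ that fixed both states would lie in the kernel of $dF_\tau$. Computed through the competitor, its rank is at most $n+k_i'$. So $k_i\le k_i'$ for every $i$, and $k=k'$ forces equality.

All three assertions hold on $V$, contradicting the choice of $\Psi$. □

**Theorem 9 (sampling theorem).** Over a dynamically independent alphabet, almost every motion of every sparse type is decodable. If only (I1) and (I2) hold, then for almost every such motion each competitor with at most as many switches still has the same word, the same switching cells and the same sampled states.

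*Proof.* The second statement follows from Lemma 6 and Theorem 8. For the first, suppose that a switch from $a$ to $b$ occurs at $s_j$ in the true motion and at $s_j+r$ in the competitor. Then $|r|<h$. Equality of the states at both ends of the cell gives $\phi_a^rx(s_j)=\phi_b^rx(s_j)$. By (I3), $r=0$ for almost every motion. □

In particular, $N+2L+1$ scalar samples determine almost every motion with one switch in each of $N$ cells, including its word and its $N$ real switching times. The state dimension enters only through the fixed overhead $L$.

### 3.2 Perturbed case

Suppose that we are given data $\tilde y$ within $\varepsilon$ of the true record in the maximum norm, and a bound $B\ge|x(0)|$. Consider the motions with $|x(0)|\le B$ whose records lie within $\varepsilon$ of $\tilde y$. An *estimate* is any of these with the fewest switches.

**Theorem 10.** Let the alphabet be dynamically independent. For almost every motion $\xi$ of a sparse type and every $B\ge|x(0)|$, there are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$, every estimate has the true word and satisfies $|\hat\xi-\xi|\le C\varepsilon$.

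*Proof.* For almost every $\xi$ the motion is decodable. The record is also an immersion at $\xi$, because $F_\tau$ is one and so are the maps $Y_a$ on the two holds.

Take estimates along any sequence $\varepsilon\to0$. Each has at most $k$ switches. Along a subsequence they have a common word and their parameters converge.

In the limit, delete letters of zero duration and merge equal neighbours. The result has the true record and at most $k$ switches, so it is the true motion. Hence nothing was deleted, the common word is the true one, and $\hat\xi\to\xi$.

Near $\xi$ the record map has a Lipschitz inverse on its image, and the two records differ by at most $2\varepsilon$. □

For letters (1), small errors in the coefficients and small bounded input disturbances change the record by a proportional amount, by Gronwall's inequality. Theorem 10 therefore covers perturbations of the kind considered in (Del Vecchio et al., 2002), for any number of switches and with no initial guess.

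## 4. LEARNING THE ALPHABET

Let $\{f_\theta:\theta\in\Omega\}$ be a dynamically independent class, with $\Omega\subset\mathbb R^\mu$ open and $f_\theta(x)$ jointly analytic. The class $\Omega_h$ is an example.

A *corpus* consists of $R$ motions of sparse types, with parameters $\xi_1,\dots,\xi_R$. Let $\mathcal A\subset\Omega$ be the set of letters occurring in it. An *explanation* consists of a finite set $\mathcal A'\subset\Omega$ and $R$ motions over $\mathcal A'$, not necessarily sparse, with the same records. Its *cost* is
$$(\text{total number of switches})+2\mu\,|\mathcal A'| .$$

**Theorem 11.** Fix $\mathcal A$ and the types. Suppose that, for every set of $j\ge1$ letters of $\mathcal A$, more than $2\mu j$ motions of the corpus contain a letter of that set. Then, for almost every $(\xi_1,\dots,\xi_R)$, the true alphabet and motions form the unique explanation of least cost.

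The true alphabet need not be generic. For scalar second order letters $\mu=3$, so it suffices to be able to assign seven motions of its own to each letter. Letters that occur only in the interior of words may last a single sampling period each time they appear.

The difficulty is that a competing alphabet can be tuned to the data. The proof shows that each tuned parameter can benefit only one motion.

We use the following facts from o-minimal geometry (van den Dries, 1986, 1998; Pillay, 1988). Expand the ordered real field by countably many constants and restrictions of analytic functions to compact boxes. For finite tuples $u,\eta$, let $\operatorname{rk}(u/\eta)$ be the least dimension of a set that contains $u$ and is definable with parameters $\eta$. Then:

- $\operatorname{rk}(uv/\eta)=\operatorname{rk}(u/v\eta)+\operatorname{rk}(v/\eta)$.
- Rank is at most the length of the tuple, and adding parameters cannot increase it.
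- A tuple definable from $\eta$ has rank zero over $\eta$.
- A definable subset of $\mathbb R^m$ is null if and only if its dimension is less than $m$.

*Proof.* Take as constants $h$ and the coordinates of the letters of $\mathcal A$. Take as functions the record maps of all cell patterns, regarded as analytic functions of the letters and of $(x,s)$, restricted to rational boxes in their domains.

Only countably many sets are definable without parameters. So almost every $\xi=(\xi_1,\dots,\xi_R)$ has full rank $\sum_\rho(n+k_\rho)$. Fix such a $\xi$ at which each record map is an immersion.

Consider an explanation that omits $j$ true letters and has $l$ new ones. Let $\eta\in\mathbb R^{\mu l}$ list the new letters, and put
$$\delta_\rho=n+k_\rho-\operatorname{rk}(\xi_\rho/\eta)\ge0 .$$
Additivity gives
$$\sum_\rho\operatorname{rk}(\xi_\rho/\eta)\ge\operatorname{rk}(\xi/\eta)\ge\operatorname{rk}(\xi)-\mu l,$$
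and therefore
$$\sum_\rho\delta_\rho\le\mu l. \tag{6}$$

The point $\xi_\rho$ is the only one with its record in some rational box. It is therefore definable from its record, which in turn is definable from $\eta$ and the competing parameters $\xi_\rho'$. Hence $\operatorname{rk}(\xi_\rho/\eta)\le n+k_\rho'$, that is,
$$k_\rho'-k_\rho\ge-\delta_\rho. \tag{7}$$

Call motion $\rho$ *misread* if the explanation gives a different motion for it. Suppose that it is misread and that $k_\rho'\le k_\rho$. Then $\xi_\rho$ lies in the set of parameters that admit a different motion of that competing type with the same record. With both parameter vectors restricted to suitable rational boxes, this set is definable from $\eta$. It is null by Theorem 9, applied to the alphabet $\mathcal A\cup\mathcal A'$. So $\delta_\rho\ge1$.

Together with (7), this shows that in every case
$$k_\rho'-k_\rho\ge\mathbf 1[\rho\text{ is misread}]-2\delta_\rho .$$
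Let $W$ be the number of misread motions. By (6), the cost of the explanation exceeds the true cost by at least
$$W-2\mu l+2\mu(l-j)=W-2\mu j .$$

If $j\ge1$, every motion containing an omitted letter is misread, so $W>2\mu j$. If $j=0$ and $W\ge1$, the excess is again positive. If $W=0$, the motions are the true ones, and any extra letter only adds to the cost. □

## 5. THE EXACT SAMPLING THRESHOLD

**Lemma 12.** Suppose that $m$ consecutive cells of a type contain more than $p(m-1)+n$ switches. Then almost every motion of that type shares its record with a continuum of others of the same type.

*Proof.* With the other parameters fixed, these switching times affect the record only through the $m-1$ samples between the cells and the state at the end of the last cell. These are $p(m-1)+n$ numbers. An analytic map has locally constant rank almost everywhere, so its fibres through almost all points have positive dimension. □

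For a scalar sensor, no long-run rate above one switch per sample is therefore decodable. Short bursts can exceed this rate, and we now find exactly by how much.

For the rest of this section $p=1$, and $\mathcal A$ is a finite set of letters (1) of order $d$. The next lemma is a Schoenberg–Whitney condition for switched dynamics.

**Lemma 13.** For all $h$ outside a countable set, every type over $\mathcal A$ has the following properties.

1. If any $m$ consecutive cells contain at most $m+d-1$ switches, for every $m$, then $F_\tau$ is an immersion almost everywhere.
2. If the same holds with $m+d-2$, then $\tau$ is regular.

*Proof.* Let $e_1,\dots,e_d$ be the standard basis. For almost every $\xi$, the vector $f_{a_{j-1}}-f_{a_j}$ at $x(s_j)$ is a nonzero multiple of $e_d$. Modulo $e_d$, the bracket is a nonzero multiple of $e_{d-1}$.

Consider the solution of the linearized equation that is zero until $s_j$ and jumps there by $e_d$, or by $e_{d-1}$. Call its interior samples and final state its *response*. The computation giving (3) shows that the $w_j$ are independent exactly when the responses to the jumps $e_d$ are. Including $v_j$ amounts to including the response to $e_{d-1}$ at $s_j$.

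Put $s_j=hu_j$ and measure time in units of $h$. The linearized equation becomes
$$P^{(d)}=\sum_{l<d}h^{d-l}\Theta_lP^{(l)}.$$
The responses are analytic in $(h,u)$, including at $h=0$. There are countably many types, so it suffices to prove independence at $h=0$ for some $u$.

For the first claim, a dependence at $h=0$ gives a nonzero compactly supported spline $P$ of class $C^{d-2}$ and degree at most $d-1$. Its knots are among the $u_j$, and it vanishes at all integers.

Let $[\alpha,\gamma]$ be a component of its support, and suppose that it meets $m$ cells. Then $P$ has at least $m-1$ zeros inside it, and $P,\dots,P^{(d-2)}$ vanish at both ends. By Rolle's theorem, $\dot P$ changes sign at least $m$ times. Each further derivative gains a sign change, so the step function $P^{(d-1)}$ has at least $m+d-2$. Counting $\alpha$ and $\gamma$, this requires $m+d$ knots in $m$ cells, a contradiction.

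For the second claim, let $g(u)$ be the response at $h=0$ to a jump $e_d$ at $u$. The response to $e_{d-1}$ is $-\dot g(u)$. Fix all knots but $u_j$, and suppose that $\dot g(u_j)$ lies in the span of $g(u_1),\dots,g(u_k)$ for all $u_j$ in an interval.

Modulo the fixed responses, $g(u_j)$ then has constant direction. So adding a second knot near $u_j$ creates a dependence. The enlarged set of knots obeys the bound $m+d-1$, which contradicts the preceding argument. □

**Theorem 14.** Let the letters of $\mathcal A$ have pairwise coprime characteristic polynomials. For all $h$ outside a countable set such that $\mathcal A\subset\Omega_h$, with $L=2d+1$, the following are equivalent for every type $\tau$ over $\mathcal A$.

**(a)** For every $m$, any $m$ consecutive cells contain at most $m+d-2$ switches.

**(b)** For every alphabet $\mathcal A'$ with $\mathcal A\subset\mathcal A'\subset\Omega_h$, almost every motion of type $\tau$ is decodable over $\mathcal A'$.

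*Proof that (b) implies (a).* Suppose that (a) fails. By Lemma 12 we may assume that the bound $m+d-1$ holds everywhere and is attained on some block of $m$ cells.

By Lemma 13, at some motion the switching times of this block map with nonzero Jacobian to its $m-1$ interior samples and its final state. The block has at least two switches. Replace a letter between two of them by a nearby new letter of $\Omega_h$.

By the implicit function theorem, for an open set of motions the times in the block can be adjusted to restore those samples and that state. These motions are not decodable over the enlarged alphabet.

*Proof that (a) implies (b).* By Lemmas 3 and 13 and Theorem 8, a competitor almost always has the true states, letters and switch counts at the sampling instants. So it suffices to treat a single cell. Thus let $N=1$; this type is regular by Lemma 13.

If decodability fails, Lemma 7 gives a family $\Psi$ of competitors different from the true motions. Steps 1 and 2 of the proof of Theorem 8 apply to it. We shrink $V$ as needed.

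Let $A_j$ be the matrix of $a_j$ acting on $\bar x=(x,1)$, and write $A_{j-1}-A_j=e_d\Delta_j$. Let $E$ be the subspace with last coordinate zero, and let $\Phi(t)$ be the transition matrix from time $0$. Put
$$u_j=\Phi(s_j)^{-1}e_d,\qquad \ell_j=\Delta_j\Phi(s_j).$$

We use two facts. First, $e_d$ is cyclic for each $A_j$ on $E$. Second, the rows $\Delta_je^{A_{j-1}t}$ span the dual of $E$. Indeed, a nonzero invariant subspace of $E$ annihilated by $\Delta_j$ would give $a_{j-1}$ and $a_j$ a common characteristic root.

*The transition matrices agree.* We have $w_j=(q(s_j)e_d)(\ell_j\bar x)$. The second factor is nonzero for both motions, because $F_\tau$ and $F_{\tau'}$ are immersions. The covector $q$ does not depend on $x$. Hence the times $s(z)$ and $s'(z)$ of Step 2 stay fixed when only $x$ varies, and so $\Phi(h)=\Phi'(h)$ throughout $V$.

Since $s'\mapsto\Phi'(h)$ is an immersion, $s'=\chi(s)$ does not depend on $x$. Differentiating $\Phi(h)=\Phi'(h)$ gives
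$$u_j\ell_j=\sum_l\frac{\partial\chi_l}{\partial s_j}\,u_l'\ell_l'. \tag{8}$$

*The switches correspond one to one.* The $u_l'$ are independent, because $F_{\tau'}$ is an immersion. By (8), $\ell_l'$ is therefore parallel to $\ell_j$ whenever $\partial\chi_l/\partial s_j\ne0$.

The direction of $\ell_j$ varies with $s_j$, while $\ell_1,\dots,\ell_{j-1}$ do not depend on $s_j$. So we may assume that no two of the $\ell_j$ are parallel. The invertible matrix $\partial\chi/\partial s$ then has one nonzero entry in each row. Thus, for some permutation $\pi$, the time $s'_{\pi(j)}$ is a function of $s_j$ alone, and
$$u_j\ell_j=\frac{ds'_{\pi(j)}}{ds_j}\,u'_{\pi(j)}\ell'_{\pi(j)}. \tag{9}$$

*The order is preserved.* With $r=s_j-s_{j-1}$, we have
$$\frac{\partial u_j}{\partial s_{j-1}}=-\big(\Delta_{j-1}e^{-A_{j-1}r}e_d\big)\,u_{j-1}.$$
By the two facts above, for generic $r$ the scalar factor is nonzero and $u_{j-1}$ is not parallel to $u_j$. So the direction of $u_j$ depends on $s_{j-1}$.

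The vector $u'_{\pi(j)}$ depends only on $s_1',\dots,s'_{\pi(j)}$. Hence $\pi(j-1)<\pi(j)$ for all $j$, and $\pi$ is the identity.

*The motions coincide.* Suppose inductively that the letters $a_0,\dots,a_{j-1}$ and the times $s_1,\dots,s_{j-1}$ agree, and put $r=s_j'-s_j$. By (9), $e^{A_{j-1}r}e_d$ is parallel to $e_d$. By cyclicity, $e^{A_{j-1}r}$ is a scalar on $E$.

If $r\ne0$, then $|r|<h$ and the condition $|\operatorname{Im}\lambda|<\pi/h$ force all characteristic roots of $a_{j-1}$ to coincide. The companion matrix is then a Jordan block of size $d\ge2$, and its exponential is not scalar. So $r=0$.

Now (9) gives $\Delta_j'=\Delta_j$, that is, $a_j'=a_j$. By induction the two motions are equal, a contradiction. □

For $d=2$, condition (a) is exactly sparsity, so Theorem 9 is sharp for the original moveme model. For $d\ge3$, up to $d-1$ switches may share a cell. A moveme can then be recovered even though it begins and ends between two consecutive samples.

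## 6. CONCLUSIONS

For dynamically independent analytic alphabets, and motions held at both ends, we have shown that one sample per moveme almost always determines the shortest decomposition. The same data determine the alphabet when each letter occurs often enough. For scalar linear letters, higher order does not demand faster sampling: under the hypotheses of Theorem 14 it allows longer bursts of switches.

These are results on uniqueness and stability, and they leave several problems open. We give no efficient algorithm, and the constants in Theorem 10 depend on the motion. Our letters are individual systems, so variation between executions is handled only as a small perturbation. With $p>1$ sensors, Lemma 12 leaves room for up to $p$ switches per sample. Theorem 8 reduces that question to a rank condition and to uniqueness within a single cell.
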